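# Native Spaces of Multivariate Nonlinearities: Nonexistence of Total-Variation Formulas and Exact Rates of Approximation and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the native spaces of shallow neural networks on $\mathbb R^d$ whose nonlinearity is a radial function of $m$ variables, $1<m<d$. Parhi and Unser introduced these spaces and identified their norm with the total variation of a filtered $k$-plane transform, $k=d-m$. We show that this identification fails and that no other linear operator can repair it: the spaces contain every finite-dimensional normed space almost isometrically. We then prove that the networks are nevertheless optimal in an exact sense. For the polyharmonic nonlinearities of degree $\beta>0$, which include the norm activation, the worst-case $L^2$ error of $n$ neurons with polynomially bounded weights has order $n^{-1/2}(n\log n)^{-s/d}$, where $s=\beta+m/2$. We also determine the metric entropy and the minimax regression risk, including their logarithmic factors. Networks attain both up to constants.

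## 1. Introduction

A learning method that penalizes parameters implicitly penalizes functions. The induced penalty is called the *representation cost* [12], and the functions of finite cost form the *native space* of the method. For shallow ReLU networks, the cost is the total variation of a filtered Radon transform [13, 14]. For sparse radial basis expansions, it is the total variation of $\mathrm Lf$ for a suitable operator $\mathrm L$ [23]. In both cases the native space is, up to polynomials, a space of measures.

Parhi and Unser [17] proposed a theory for the architectures between these two,
$$x\mapsto c(x)+\sum_{i=1}^n v_i\,\rho(A_ix-t_i),\qquad A_i\in\mathbb R^{m\times d},\quad A_iA_i^{\mathsf T}=I_m,\quad t_i\in\mathbb R^m. \tag{1.1}$$
Here $\rho$ is a radial function matched to an operator $\mathrm L$, the polynomial $c$ is a skip connection, and the penalty is $\|v\|_1$. They identify the representation cost with $\|\mathrm K\mathscr R\mathrm Lf\|_{\mathcal M}$, where $\mathrm K\mathscr R$ is the filtered $k$-plane transform and $k=d-m$. They leave the consequences of viewing their spaces as variation spaces to future work.

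We address two questions in the range $1<m<d$. Is the cost of a multivariate nonlinearity the total variation of some linear transform? How well do the networks (1.1) approximate, encode, and learn the functions of bounded cost?

### 1.1. Main Contributions and Road Map

A neuron in (1.1) is determined by a $k$-plane. These planes form a manifold of dimension
$$D=m(k+1)=d+k(m-1).$$
Thus $D>d$ precisely when $1<m<d$. Both of our answers come from this redundancy.

**No operator formula exists.** For every admissible $\mathrm L$, the native space contains the spaces $\ell^n_\infty$ uniformly (Theorem 3.1). Its seminorm is therefore not equivalent to $\|\mathrm Tf\|_{\mathcal M}$ for any linear $\mathrm T$, even with vector-valued measures (Corollary 3.2). In particular, the $L^1$ formula (1.6) and the isomorphism in Theorem 3.7 of [17] fail for $1<m<d$. The existence of sparse network solutions is unaffected, since it follows from the representer theorem for measures [1].

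**Exact optimality.** Let $\rho(t)$ be proportional to $|t|^\beta$, or to $|t|^\beta\log|t|$ if $\beta$ is an even integer. Put $s=\beta+m/2$. Theorems 3.3 and 3.6 give the following orders for the unit ball of the native space, with error measured in $L^2$ of the unit ball of $\mathbb R^d$.

| Resource | Optimal order |
|---|---|
| $n$ neurons (error) | $n^{-1/2}(n\log n)^{-s/d}$ |
| $b$ bits (error) | $b^{-1/2-s/d}\sqrt{\log b}$ |
| $M$ noisy samples (squared error) | $M^{-\frac{d+2s}{2d+2s}}(\log M)^{\frac d{2d+2s}}$ |

The second order is attained by rounding the parameters of a network. The third is attained by norm-constrained least squares.

**Connections to prior work.** The closest quantitative results are due to Siegel and Xu [21]. They obtain the rate $n^{-1/2-s/D}$ for dictionaries parameterized to order $s$ by a compact $D$-dimensional manifold. For the ReLU, where $D=d$, they show that the entropy numbers have order $b^{-1/2-s/d}$, with no logarithm. Near-minimax rates for that case appear in [15]. Sobolev approximation by multivariate ridge functions with arbitrary profiles is a different problem, solved in [5]. Section 4 gives examples, and Section 5 credits the ideas behind our proofs.

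## 2. Mathematical Preliminaries and Notation

Throughout, $2\le m\le d-1$ and $k=d-m$. We write $|\cdot|$ for Euclidean norms, $\mathcal S$ for the Schwartz space, $\|\cdot\|_{\mathcal M}$ for total variation, and $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$. Unless indicated, the positive constants $c,C$ and those in $\asymp$ depend only on $d$, $m$, and $\mathrm L$.

### 2.1. The $k$-Plane Transform and the Representation Cost

Let $\Xi$ be the set of pairs $\theta=(A,t)$ as in (1.1). We equip it with $d\theta=dA\,dt$, where $dA$ is the Haar probability measure. Let $\delta_\theta$ be surface measure on the plane $\{x:Ax=t\}$. The $k$-plane transform and its dual are
$$\mathscr R\varphi(\theta)=\int\varphi\,d\delta_\theta,\qquad \mathscr R^*\mu=\int_\Xi\delta_\theta\,d\mu(\theta).$$
For $u\in\mathcal S'$, set
$$\|u\|_*=\inf\{\|\mu\|_{\mathcal M}:\mathscr R^*\mu=u\}=\sup\{\langle u,\varphi\rangle:\varphi\in\mathcal S,\ \|\mathscr R\varphi\|_\infty\le1\}. \tag{2.1}$$
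The Hahn–Banach and Riesz theorems give the equality and show that a finite infimum is attained.

We call $\mathrm L$ *admissible* if it satisfies [17, Definition 3.1] with null-space degree $n_{\mathrm L}\ge0$. Thus $\mathrm L$ maps $\mathcal S$ continuously into $L^1((1+|x|)^{n_{\mathrm L}}dx)$. Its symbol $\hat L$ is real, radial, and continuous. The symbol vanishes only at the origin, to an order in $(n_{\mathrm L},n_{\mathrm L}+1]$, and its modulus grows at least like a power of $|\xi|$ greater than $m$.

The matched nonlinearity $\rho$ is the $m$-variate inverse Fourier transform of the reciprocal radial profile of $\hat L$. The neurons $\rho_\theta(x)=\rho(Ax-t)$ satisfy $\mathrm L\rho_\theta=\delta_\theta$. The representation cost and native space are
$$|f|_{\mathcal N}=\|\mathrm Lf\|_*,\qquad \mathcal N=\{f:(1+|x|)^{-n_{\mathrm L}}f\in L^\infty,\ |f|_{\mathcal N}<\infty\}.$$
The cost vanishes exactly on the space $\mathcal P$ of polynomials of degree at most $n_{\mathrm L}$. In [17], $\mathrm K\mathscr R\mathrm Lf$ is defined as the functional $\mathscr R\varphi\mapsto\langle \mathrm Lf,\varphi\rangle$. By (2.1), $\mathcal N$ is the space $\mathcal M^k_{\mathrm L}(\mathbb R^d)$ of that paper, and $|f|_{\mathcal N}$ is the norm of this functional.

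**Remark 2.1.** The identification of $\mathcal N/\mathcal P$ with a space of measures rests on the injectivity of $\mathscr R^*$ on measures over $k$-planes, asserted in [16, Corollary 8.3] and [17, Proposition 2.7]. A classical example [7] shows that this fails. Consider the two rulings of a hyperboloid,
$$z\mapsto(\cos\vartheta\mp z\sin\vartheta,\ \sin\vartheta\pm z\cos\vartheta,\ z),\qquad 0\le\vartheta<2\pi.$$
These are disjoint families of lines. For either family, averaging over $\vartheta$ gives the uniform measure on the circle of radius $\sqrt{1+z^2}$ at each height $z$. Taking products with $\mathbb R^{k-1}\times\{0\}^{m-2}$ covers all $1<m<d$.

### 2.2. Polynomial Spaces and the Dictionary on the Ball

For the quantitative results, we take $\mathrm L=(-\Delta)^{\alpha/2}$ with $\alpha>m$. Then $n_{\mathrm L}=\lceil\alpha\rceil-1$, and $\rho$ has the form stated in Section 1.1, with
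$$\beta=\alpha-m,\qquad s=\alpha-m/2.$$
Let $\Omega$ be the closed unit ball, $\|\cdot\|$ the norm of $L^2(\Omega)$, and $\Pi$ the orthogonal projector onto $\mathcal P$. Put $g_\theta=(\mathrm{Id}-\Pi)(\rho_\theta|_\Omega)$. Let $\mathcal K$ be the closed convex hull of $\{\pm g_\theta\}$ in $C(\Omega)$.

**Lemma 2.2.** *The following hold.*

1. *The set $\mathcal K$ is compact, and $\{f|_\Omega:f\in\mathcal N,\ |f|_{\mathcal N}\le1\}=\mathcal K+\mathcal P$.*
2. *For $0<\delta\le1/2$, the set $\{g_\theta\}$ contains a uniform $\delta$-net of size at most $\delta^{-C}$.*
3. *For every $\theta$, there is $G_\theta$ supported in $7\Omega$ with $G_\theta|_\Omega-g_\theta\in\mathcal P$ and*
$$\int_{|\xi|>r}|\hat G_\theta|^2\,d\xi\le C(1+r)^{-2s},\qquad r\ge0.$$
4. *For $N\ge1$, there is a space $W\supset\mathcal P$ of dimension at most $CN$ such that $g_\theta\in W+z_\theta$ for every $\theta$, where $\|z_\theta\|\le CN^{-s/d}$ and $\|z_\theta\|_\infty\le CN^{-\beta/d}$.*

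*Proof.* For $j>\beta$, we have $|\nabla^j\rho(t)|\le C_j|t|^{\beta-j}$. Put $q=\lfloor\beta\rfloor$. Since $m\ge2$, we have $q+1\le n_{\mathrm L}$. Let $\tilde\rho_\theta=\rho_\theta$ if $|t|\le2$. Otherwise, let $\tilde\rho_\theta$ be $\rho_\theta$ minus its Taylor polynomial of degree $q$ at the origin. Then
$$|\tilde\rho_\theta(x)|\le C|t|^{\beta-q-1}|x|^{q+1}\qquad(|t|>2,\ |x|\le|t|/2). \tag{2.2}$$
Estimating the terms separately in the remaining cases gives $|\tilde\rho_\theta(x)|\le C(1+|x|)^{q+1}$ everywhere. Hence, for $f\in\mathcal N$, the identity $\mathrm Lf=\mathscr R^*\mu$ holds exactly when $f\in\int\tilde\rho_\theta\,d\mu+\mathcal P$. The map $\theta\mapsto g_\theta\in C(\Omega)$ is continuous and vanishes at infinity by (2.2). Weak$^*$ compactness of the unit ball of measures now gives Item 1.

By (2.2), one net point suffices for $|t|>\delta^{-C}$. On the remaining parameter set, $\theta\mapsto g_\theta$ is Hölder continuous with constant polynomial in $1/\delta$. This gives Item 2.

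For Item 3 with $|t|>2$, multiply $\tilde\rho_\theta$ by a fixed cutoff equal to one on $\Omega$ and supported in $\frac32\Omega$. The products are uniformly smooth. For $|t|\le2$, take
$$G_\theta(x)=(\chi_1\rho)(Ax-t)\,\chi_2(A_\perp x),$$
where $A_\perp$ completes $A$ to an orthogonal matrix. The smooth cutoffs $\chi_1,\chi_2$ equal one on the balls of radii $3,1$ and vanish outside radii $4,2$. Since $\hat\rho(\omega)=|\omega|^{-\alpha}$ off the origin, $|\widehat{\chi_1\rho}(\omega)|\le C(1+|\omega|)^{-\alpha}$. Integration gives the bound.

For Item 4, fix an integer $J>\alpha$. Let $W$ consist of the piecewise polynomials of degree less than $J$ on a grid of side $h=N^{-1/d}$. On cubes at distance greater than $h$ from the plane, apply Taylor's theorem. On the other cubes, use that $\rho(t)-h^\beta\rho(t/h)$ is a polynomial of degree at most $\beta$. This gives
$$|z_\theta(x)|\le Ch^J(h+|Ax-t|)^{\beta-J},$$
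which implies both bounds. ∎

Let $|\cdot|_\Omega$ be the gauge of the closed convex set $\mathcal K+\mathcal P\subset L^2(\Omega)$. Our model class is
$$\mathcal B=\{f:|f|_\Omega\le1,\ \|\Pi f\|\le1\}=\mathcal K+\{c\in\mathcal P:\|c\|\le1\}.$$

## 3. Main Results

### 3.1. Native Spaces

Remark 2.1 does not rule out some other formula for the cost, since a quotient of a measure space can embed in another measure space. The next theorem does.

**Theorem 3.1.** *Let $\mathrm L$ be admissible and $1<m<d$. For every $n$, there are bounded continuous functions $f_1,\dots,f_n\in\mathcal N$ with $\mathrm Lf_j\in\mathcal S$ such that*
$$\tfrac13\max_j|a_j|\le\Big|\sum_{j=1}^na_jf_j\Big|_{\mathcal N}\le2\max_j|a_j|\qquad\text{for all }a\in\mathbb R^n.$$

The proof is in Appendix A. Recall that a Banach space $E$ has *finite cotype* if, for some $q,C<\infty$,
$$\Big(\sum_j\|x_j\|_E^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_j\pm x_j\Big\|_E$$
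for all finite families and independent random signs. Examples include spaces of measures with values in a finite-dimensional space, and $L^p$ for $p<\infty$ [3].

**Corollary 3.2.** *In the setting of Theorem 3.1, the following hold.*

1. *No linear map $\mathrm T$ from $\{f\in\mathcal N:\mathrm Lf\in\mathcal S\}$ into a Banach space $E$ of finite cotype satisfies $c|f|_{\mathcal N}\le\|\mathrm Tf\|_E\le C|f|_{\mathcal N}$, whatever the constants $c,C>0$.*
2. *Every finite-dimensional normed space embeds in $\mathcal N/\mathcal P$ with distortion arbitrarily close to one.*

*Proof.* For such a map, the cotype inequality for $\mathrm Tf_1,\dots,\mathrm Tf_n$ would bound $n^{1/q}$ independently of $n$. For Item 2, a space that contains all $\ell^n_\infty$ with bounded distortion contains them almost isometrically [3, Chapter 14]. Every finite-dimensional normed space embeds almost isometrically in some $\ell^n_\infty$, by a net of its dual sphere. ∎

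### 3.2. Exact Optimality of Architectures With Multivariate Nonlinearities

From now on, $\mathrm L=(-\Delta)^{\alpha/2}$. Let $\Sigma_{n,B}$ be the set of networks (1.1) with $c\in\mathcal P$ and $\|v\|_1\le B$. Define
$$E_{n,B}=\sup_{f\in\mathcal B}\inf_{g\in\Sigma_{n,B}}\|f-g\|,\qquad r_n=n^{-1/2}\big(n\log(n+1)\big)^{-s/d}.$$
Let $\varepsilon_b$ be the infimum of the radii for which $2^b$ balls of $L^2(\Omega)$ cover $\mathcal B$.

**Theorem 3.3.** *Let $1<m<d$, $\alpha>m$, and $p\ge1$. For integers $n,b\ge2$ and $2\le B\le n^p$,*
$$E_{n,B}\asymp n^{-1/2}(n\log n)^{-s/d},\qquad \varepsilon_b\asymp b^{-1/2-s/d}\sqrt{\log b}.$$
*Only the constant in the lower bound for $E_{n,B}$ depends on $p$.*

We use two propositions, proved in Appendices B and C.

**Proposition 3.4.** *For every $0<\delta<1$, there is $C_\delta$ such that every $f\in\mathcal K$ has, for every $n\ge1$, a decomposition*
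$$f=f_n+\delta h+z,\qquad f_n\in\Sigma_{n,1},\quad h\in\mathcal K,\quad\|z\|\le C_\delta r_n.$$

**Proposition 3.5.** *For all large $N$, the class $\mathcal B$ contains at least $e^{cN}$ functions whose pairwise distances are $\asymp N^{-1/2-s/d}\sqrt{\log N}$.*

*Proof of Theorem 3.3.* We have $r_n\le C_0r_{2n}$ with $C_0=2^{1/2+2s/d}$. Take $\delta=1/(2C_0)$ and $n=2^l$. Apply Proposition 3.4 to $f-\Pi f$ with width $n/2$. Apply it to the resulting $h$ with width $n/4$, and continue down to width one. The accumulated network has fewer than $n$ neurons and weight at most $\sum_j\delta^j\le2$. Its error is at most
$$C_\delta\sum_{j=0}^{l-1}\delta^jC_0^{j+1}r_n+C\delta^l\le Cr_n,$$
where we used $r_1\le C_0^lr_n$. By monotonicity, $E_{n,B}\le E_{n,2}\le Cr_n$ for all $n$.

Proposition 3.5 with $N=Cb$ gives the lower bound for $\varepsilon_b$.

For the other two bounds, note that replacing $\Pi g$ by $\Pi f$ does not increase $\|f-g\|$. We may therefore restrict to networks with $\|\Pi g\|\le1$. Round their weights and polynomial part, and use Lemma 2.2(2) for their neurons. This gives an $(r_n/n)$-net of size at most $2^{b(n)}$, where $b(n)=\lceil C_pn\log n\rceil$. Hence
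$$\varepsilon_{b(n)}\le E_{n,B}+r_n/n,\qquad b(n)^{-1/2-s/d}\sqrt{\log b(n)}\asymp r_n. \tag{3.1}$$
With $B=2$ and $p=1$, this gives the upper bound for $\varepsilon_b$. Combined with the entropy lower bound, it gives $E_{n,B}\ge c_pr_n$ for large $n$. Monotonicity covers the remaining values. ∎

Now let $y_i=f(x_i)+\gamma_i$ for $i=1,\dots,M$. The $x_i$ are uniform on $\Omega$, the $\gamma_i$ are standard Gaussian, and all are independent.

**Theorem 3.6.** *For $1<m<d$, $\alpha>m$, and $M\ge2$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal B}\mathbb E\|\tilde f-f\|^2\asymp M^{-\frac{d+2s}{2d+2s}}(\log M)^{\frac d{2d+2s}},$$
*where the infimum is over all estimators. This order is attained by every measurable minimizer of $\sum_i(y_i-g(x_i))^2$ over $g\in\mathcal B$. A minimizer exists in $\Sigma_{M+1,1}$.*

The proof is in Appendix D.

#### 3.2.1. Discussion

A rounded network of width $n$ takes $O(n\log n)$ bits to store. By (3.1), no code of that length improves on its worst-case error by more than a constant factor. This includes quantized networks of any depth and activation. By comparison, the rounding of classical schemes analyzed in [9] loses a logarithmic factor against the entropy bound.

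Theorem 3.1 covers every admissible operator. The exact rates concern the polyharmonic family and the $L^2$ norm, and their constants depend on $d$. We do not claim the lower bound on $E_{n,B}$ for unrestricted outer weights.

## 4. Observations and Examples

The norm activation $\rho(t)\propto|t|$ has $\alpha=m+1$ and $s=1+m/2$. Its neurons are distances to $k$-planes. For distances to lines in $\mathbb R^3$, the three optimal orders are
$$n^{-7/6}(\log n)^{-2/3},\qquad b^{-7/6}\sqrt{\log b},\qquad M^{-7/10}(\log M)^{3/10}.$$
Here $D=4$, so the parameter-counting rate $n^{-1/2-s/D}$ is only $n^{-1}$.

For the polyharmonic family, no operator formula exists on $\Omega$ either. Indeed, the least cost of matching $f\in\mathcal N$ on $R\Omega$ increases to $|f|_{\mathcal N}$ as $R\to\infty$. To see this, take a weak$^*$ limit $\mu$ of minimizing measures. For $\varphi\in C_c^\infty$ orthogonal to $\mathcal P$, the function $\theta\mapsto\langle\rho_\theta,\varphi\rangle$ lies in $C_0(\Xi)$ by (2.2). Hence $f-\int\tilde\rho_\theta\,d\mu\in\mathcal P$. By Dini's theorem, the convergence is uniform on bounded subsets of the span in Theorem 3.1. A dilation then gives copies of $\ell^n_\infty$ of bounded distortion for $|\cdot|_\Omega$.

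## 5. Connections to Variation Spaces and Convex Geometry

Appendix A adapts the Riesz products used in the theory of Sidon sets [20]. The new point is that their cross terms can be placed in the null space of $\mathscr R^*$. An earlier example of a quotient of a measure space that does not embed in $L^1$ is the planar earthmover norm [11].

The sampling step in Appendix B is Maurey's [18], and its reproducing formula is of $k$-plane ridgelet type [4, 19]. The factor $\sqrt{\log N}$ is familiar from polytopes with polynomially many vertices in dimension $N$ [2, 6]. The idea that choosing one atom conveys logarithmically many bits underlies sparse regression codes [24], whose dictionaries are random. Our dictionary is prescribed, and the fourth-moment bound in Lemma B.1 takes the place of independence. Appendix D uses the offset method of [8].

## Appendix A. Proof of Theorem 3.1

Write $x=(y,z)\in\mathbb R^m\times\mathbb R^k$ and $\bar z=(1,z)$. A matrix $X=(b,V)\in\mathbb R^{m\times(k+1)}$ describes the plane $y=b+Vz$. For a Schwartz function $v$ of $X$, put
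$$\mathrm Iv(y,z)=\int v(y-Vz,V)\,dV.$$
Its Fourier transform in $y$ is
$$\mathscr F_y\mathrm Iv(\omega,z)=\hat v(\omega\bar z^{\mathsf T}). \tag{A.1}$$
So $\mathrm Iv$ depends only on the values of $\hat v$ at matrices of rank at most one.

For $\tau>0$, let $u^\tau(y,z)=u(y,\tau z)$. Then
$$\langle(\mathrm Iv)^\tau,\varphi\rangle=\int v(X)\int\varphi(b+\tau Vz,z)\,dz\,dX.$$
The inner integral is a surface integral divided by $\det(I+\tau^2V^{\mathsf T}V)^{1/2}\ge1$. Therefore
$$\|(\mathrm Iv)^\tau\|_*\le\|v\|_{L^1}. \tag{A.2}$$

**Part (i): Choice of frequencies.** Since $m\ge2$ and $k\ge1$, we can set, for $1\le j\le n$,
$$\omega_j=100^j(1,2^{-j},0,\dots,0),\qquad z_j=(2^{-j},0,\dots,0),\qquad W_j=\omega_j\bar z_j^{\mathsf T}.$$
Let $\nu\in\{0,\pm1\}^n$ have at least two nonzero entries, and let $i<j$ be their two largest indices. The matrix $W_\nu=\sum_l\nu_lW_l$ vanishes outside its upper left $2\times2$ block. By the Cauchy–Binet formula, this block has determinant
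$$\sum_{l<l'}\nu_l\nu_{l'}100^{l+l'}(2^{-l}-2^{-l'})^2.$$
The term $(i,j)$ has modulus at least $25^i100^j/4$. The other terms contribute at most
$$\sum_{l<i}25^l\sum_{l'\le j}100^{l'}\le25^i100^j/8.$$
The operator norm of the block is at most $\frac32100^j$. Its second singular value is thus at least $25/12$. Hence $W_\nu$ has Frobenius distance greater than $2$ from every matrix of rank at most one.

**Part (ii): The upper bound.** Choose a Schwartz probability density $w$ on the matrix space, with $\hat w$ supported in the unit ball. Put $u_j=\mathrm I(w\cos\langle W_j,\cdot\rangle)$. For $\max|a_j|\le1$, set
$$Q_a(X)=\prod_{j=1}^n\big(1+a_j\cos\langle W_j,X\rangle\big)\ge0.$$
Every nonconstant frequency of $Q_a$ has norm greater than one, so $\int wQ_a=1$. By Part (i) and (A.1), $\mathrm I$ annihilates every term of $wQ_a$ that involves two or more cosines. Hence $\sum a_ju_j=\mathrm I(wQ_a-w)$, and (A.2) gives
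$$\Big\|\sum_ja_ju_j^\tau\Big\|_*\le2\qquad\text{for every }\tau>0.$$

**Part (iii): The lower bound.** By (A.1), $\mathscr F_yu_j$ is smooth. On its support, $\omega$ is within distance one of $\pm\omega_j$, and $|\omega||z|\le|W_j|+1$. Thus $u_j\in\mathcal S$, and its spectrum lies in $\{|\omega|\ge99\}$. Moreover,
$$\mathscr F_yu_j(\omega_i,z_i)=\tfrac12\big(\hat w(W_i-W_j)+\hat w(W_i+W_j)\big)=\tfrac12\mathbf 1_{i=j}.$$

A $k$-plane meets a ball $U$ of radius $r$ in area at most $\kappa_kr^k$, where $\kappa_k$ is the volume of the unit $k$-ball. Consequently, $\int_U|u|\le\kappa_kr^k\|u\|_*$. Take $U$ with center $(0,z_i/\tau)$ and radius $r=\tau^{-1/2}$. Substituting $z=z_i/\tau+r\zeta$ and using dominated convergence gives
$$\frac1{\kappa_kr^k}\int_Uu_j^\tau(y,z)e^{-\mathrm i\omega_i\cdot y}\,dy\,dz\longrightarrow\tfrac12\mathbf 1_{i=j}\qquad(\tau\to0).$$
Fix $\tau$ so that all $n^2$ errors are at most $1/(6n)$. Then $\|\sum_ja_ju_j^\tau\|_*\ge\frac13\max|a_j|$.

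Finally, define $\hat f_j=\widehat{u_j^\tau}/\hat L$. Since $1/\hat L$ is bounded on $\{|\xi|\ge99\}$, we have $\hat f_j\in L^1$. So $f_j$ is bounded and continuous, and $\mathrm Lf_j=u_j^\tau$. ∎

## Appendix B. Proof of Proposition 3.4

**Part (i): Tubes.** Fix an integer $J>\alpha+d$. Choose a nonzero real radial $\psi\in C_c^\infty(\mathbb R^m)$, supported in the unit ball, with $\hat\psi(\omega)=O(|\omega|^J)$ at zero. For $\lambda>0$, put $N=\lambda^d$ and
$$e_\theta(x)=\lambda^{m/2}\psi(\lambda(Ax-t)),\qquad \mathrm S_\lambda y=N\int_\Xi\langle y,e_\theta\rangle e_\theta\,d\theta,$$
for compactly supported $y\in L^2(\mathbb R^d)$.

A function $h(Ax)$ equals $\int h(t')\delta_{(A,t')}\,dt'$. Applying this to $\mathrm Le_\theta$ gives
$$|e_\theta|_{\mathcal N}\le\lambda^{\alpha-m/2}\|(-\Delta)^{\alpha/2}\psi\|_{L^1}=C\lambda^s. \tag{B.1}$$
The operator $\mathrm S_\lambda$ is convolution with $\lambda^d\int(\psi*\psi)(\lambda Ax)\,dA$. For fixed $\omega$, the vector $A^{\mathsf T}\omega$ is uniform on a sphere. Polar coordinates therefore show that $\mathrm S_\lambda$ has the bounded symbol
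$$\kappa(|\xi|/\lambda),\qquad\kappa(r)=c\,r^{-k}\hat\psi(r)^2. \tag{B.2}$$

Let $H=L^2(R\Omega)$ with $R\in\{1,8\}$. For $\lambda\ge1$, the function $e_\theta$ vanishes in $H$ unless $\theta$ lies in $\Theta=\{|t|\le R+1\}$, a set of finite measure.

**Lemma B.1.** *Let $\eta=1/(dD)$. For $\lambda\ge1$, $y\in H$, and $\theta\in\Theta$,*
$$\|e_\theta\|_H\le C,\qquad\int\langle y,e_{\theta'}\rangle_H^2\,d\theta'\le\frac CN\|y\|_H^2,\qquad\int\langle e_\theta,e_{\theta'}\rangle_H^4\,d\theta'\le CN^{-1-\eta}.$$

*Proof.* The first bound is immediate, and the second follows from (B.2).

Let $\varrho=\|A^{\mathsf T}A-A'^{\mathsf T}A'\|_{\rm op}$. There is a unit vector $v\in\ker A$ with $|A'v|=\varrho$. Each line parallel to $v$ meets the support of $e_{\theta'}$ in length at most $2/(\lambda\varrho)$. The projection of $\operatorname{supp}e_\theta\cap R\Omega$ along $v$ has volume at most $C\lambda^{-m}$. Hence
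$$|\langle e_\theta,e_{\theta'}\rangle_H|\le C/(\lambda\varrho).$$

Put $a=1/(2D)$. If the inner product exceeds $\lambda^{-a}$ in modulus, then $\varrho\le C\lambda^{a-1}$. The supports also meet in $R\Omega$, so $|A^{\mathsf T}t-A'^{\mathsf T}t'|\le C\lambda^{a-1}$. The Grassmannian has dimension $km$, so these $\theta'$ have measure at most
$$C\lambda^{(a-1)(km+m)}=C\lambda^{1/2-D}\le C\lambda^{-d-1/2}.$$
This is where we use $D\ge d+1$. By the second bound, the other $\theta'$ contribute at most $C\lambda^{-2a}/N=CN^{-1-\eta}$. ∎

**Part (ii): Reducing the cost of a Gaussian function.** Take $R=8$ and $\eta_0=\eta/10$.

**Lemma B.2.** *Let $\lambda\ge1$. Let $Y$ be a centered Gaussian vector in a finite-dimensional subspace of $H$, with covariance $\Gamma$ and $\operatorname{tr}\Gamma\le N$. Then $\mathbb E|\mathrm S_\lambda Y|_\Omega\le C\lambda^sN$. If also $\|\Gamma\|_{\rm op}\le N^{\eta_0}$ and $N$ is large, then $\mathrm S_\lambda Y=U+Z$ on $\Omega$, where*
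$$\mathbb E|U|_\Omega\le\frac{C\lambda^sN}{\sqrt{\log N}},\qquad\mathbb E\|Z\|\le CN^{1/2-\eta_0}.$$

*Proof.* Let $X_\theta=\langle Y,e_\theta\rangle_H$ have variance $\sigma_\theta^2$. Lemma B.1 gives $\int_\Theta\sigma_\theta^2\le C$, and hence $\int_\Theta\sigma_\theta\le C$. With (B.1), this proves the first assertion.

Let $\gamma$ be standard Gaussian with density $\varphi$. Put $u=\sqrt{2\eta_0\log N}$ and
$$F(z)=\frac{\operatorname{sgn}(z)\mathbf 1_{|z|>u}}{2\varphi(u)}.$$
Direct integration and the bound $\mathbb P(\gamma>u)\le\varphi(u)/u$ give
$$\mathbb E\,\gamma F(\gamma)=1,\qquad\mathbb E|F(\gamma)|\le1/u,\qquad\mathbb EF(\gamma)^2\le CN^{\eta_0}.$$
The odd function $F_0(z)=z-F(z)$ is orthogonal to $z$, so its Hermite expansion starts at degree three. For jointly Gaussian standard variables $\gamma,\gamma'$ with correlation $r$, it follows that
$$|\mathbb EF_0(\gamma)F_0(\gamma')|\le CN^{\eta_0}|r|^3. \tag{B.3}$$

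Set $h_\theta=\sigma_\theta F(X_\theta/\sigma_\theta)$ when $\sigma_\theta\ge N^{-\eta_0}$, and $h_\theta=X_\theta$ otherwise. Let $U=N\int_\Theta h_\theta e_\theta\,d\theta$. Since $\mathbb E\int|h_\theta|\le C/u+CN^{-\eta_0}$, the bound for $U$ follows from (B.1).

Let $Z=\mathrm S_\lambda Y-U$. By (B.3) and the lower bound on the thresholded variances,
$$\mathbb E\|Z\|_H^2\le CN^{2+5\eta_0}\iint|\langle\Gamma e_\theta,e_{\theta'}\rangle_H|^3\,|\langle e_\theta,e_{\theta'}\rangle_H|\,d\theta\,d\theta'.$$
Put $\mathcal E=\int e_\theta^{\otimes4}\,d\theta\in H^{\otimes4}$. Then $\|\mathcal E\|^2=\iint\langle e_\theta,e_{\theta'}\rangle_H^4\le CN^{-1-\eta}$, and
$$\iint\langle\Gamma e_\theta,e_{\theta'}\rangle_H^4=\langle\Gamma^{\otimes4}\mathcal E,\mathcal E\rangle\le N^{4\eta_0}\|\mathcal E\|^2.$$
Hölder's inequality gives $\mathbb E\|Z\|_H^2\le CN^{1+8\eta_0-\eta}=CN^{1-2\eta_0}$. ∎

**Part (iii): Sampling.** It suffices to treat $n$ larger than a constant depending on $\delta$, since otherwise we can take $z=f$. Up to an error $r_n$, we may also assume that $f=\mathbb E\zeta$, where $\zeta$ takes finitely many values in $\{\pm g_\theta\}$.

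We choose $0<a<1$ and $T\ge1$ below. Put $\Lambda^d=an\log n$, and define a continuous seminorm on $L^2(\Omega)$ by
$$[y]=\inf\{|u|_\Omega+\|z\|/(Tr_n):y=u+z\}.$$
Let $f_n$ be the average of independent copies $\zeta_1,\dots,\zeta_n$ of $\zeta$. It is enough to show that $\mathbb E[f-f_n]<\delta$, because polynomials can be absorbed into $f_n$. Gaussian symmetrization gives
$$\mathbb E[f-f_n]\le\sqrt{2\pi}\,\mathbb E\Big[\frac1n\sum_i\gamma_i\zeta_i\Big], \tag{B.4}$$
where $\gamma$ is an independent standard Gaussian vector in $\mathbb R^n$.

Condition on the $\zeta_i$, and let $G_i$ be the corresponding signed functions from Lemma 2.2(3). Consider the quadratic form
$$Q(c)=\int\min(|\xi|,\Lambda)^{2s}\Big|\sum_ic_i\hat G_i(\xi)\Big|^2d\xi,\qquad c\in\mathbb R^n.$$
Integrating the tail bound of Lemma 2.2(3) gives $\operatorname{tr}Q\le Cn\log n$. Let $P$ project onto the eigenspaces of $Q$ with eigenvalue greater than $\log^2n$. Its rank is at most $Cn/\log n$. Therefore
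$$\mathbb E\Big|\frac1n\sum_i(P\gamma)_i\zeta_i\Big|_\Omega\le\frac{\mathbb E\|P\gamma\|_1}{n}\le\frac C{\sqrt{\log n}}. \tag{B.5}$$
It remains to estimate $\mathbb E[Y]$ for $Y=n^{-1}\sum_i(\gamma-P\gamma)_iG_i$.

**Part (iv): Summing over scales.** Choose a real radial $\phi\in C_c^\infty(\mathbb R^d)$, supported in $\Omega$, with $\hat\phi\ge0$ and $\hat\phi(\xi)=O(|\xi|^J)$ at zero. Normalize it so that $\int_0^\infty\kappa(r)\hat\phi(r)\,dr/r=1$. Put $Y_\lambda=\lambda^d\phi(\lambda\,\cdot)*Y$. By (B.2),
$$Y=\int_0^\infty\mathrm S_\lambda Y_\lambda\,\frac{d\lambda}\lambda,$$
as an improper integral in $L^2(\mathbb R^d)$.

For $\lambda\ge1$, we have $Y_\lambda\in H$, and Lemma 2.2(3) gives $\mathbb E\|Y_\lambda\|_H^2\le C\lambda^{-2s}/n$. If also $\lambda\le\Lambda$, then
$$\lambda^{2s}|\hat\phi(\xi/\lambda)|^2\le C\min(|\xi|,\Lambda)^{2s}.$$
By the choice of $P$, the covariance of $Y_\lambda$ then has norm at most $C\lambda^{-2s}n^{-2}\log^2n$. After we divide $Y_\lambda$ by $C\lambda^{-s}(nN)^{-1/2}$, its covariance has trace at most $N$ and norm at most $(N/n)\log^2n\le\log^3n$.

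There are four ranges of scales.

1. For $\lambda<1$, we have $\int|\langle Y_\lambda,e_\theta\rangle|\,d\theta\le C\lambda^{-m/2}\|Y\|_{L^1}$. By (B.1),
$$\mathbb E[\mathrm S_\lambda Y_\lambda]\le C\lambda^{d+\beta}n^{-1/2}.$$
2. For $1\le N\le n/\log n$, the first assertion of Lemma B.2 gives
$$\mathbb E[\mathrm S_\lambda Y_\lambda]\le C\sqrt{N/n}.$$
3. For $n/\log n<N\le\Lambda^d$ and large $n$, we have $\log^3n\le N^{\eta_0}$. The second assertion of Lemma B.2 gives
$$\mathbb E[\mathrm S_\lambda Y_\lambda]\le C\sqrt{\frac N{n\log n}}+\frac{C\lambda^{-s}N^{-\eta_0}}{\sqrt n\,r_n}\le C\sqrt{\frac N{n\log n}}+Cn^{-\eta_0/2}.$$
4. For $\lambda>\Lambda$, the boundedness of $\mathrm S_\lambda$ gives
$$\mathbb E[\mathrm S_\lambda Y_\lambda]\le C\lambda^{-s}/(T\sqrt n\,r_n).$$

Integrating against $d\lambda/\lambda$ and using (B.4) and (B.5), we obtain
$$\mathbb E[f-f_n]\le C\sqrt a+Ca^{-s/d}/T+o(1),$$
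uniformly in $f$. Choose $a$ small, then $T$ large, then $n$ large. ∎

## Appendix C. Proof of Proposition 3.5

Use Lemma B.1 with $H=L^2(\Omega)$ and $N=\lambda^d$ large. For $|t|\le1/2$, we have $\|e_\theta\|\asymp1$. Let $\zeta=\pm e_\theta/\|e_\theta\|$, with a random sign and $\theta$ uniform on $\{|t|\le1/2\}$. Set
$$u=\eta\log N,\qquad n=\lfloor c_0N/\log N\rfloor,\qquad Y=\zeta_1+\dots+\zeta_n,$$
where the $\zeta_i$ are independent copies of $\zeta$. Define $\Phi(y)=\mathbb Ee^{u\langle\zeta,y\rangle}$.

For $|z|\le1$, we have $\cosh(uz)\le1+u^2z^2/2+e^uz^4$. By Lemma B.1, every value of $\zeta_1$ therefore satisfies $\Phi(\zeta_1)\le1+C(u^2+1)/N$. For small $c_0$, independence gives
$$\mathbb E\Phi(Y)=\mathbb E\big(\Phi(\zeta_1)^n\big)\le e^{Cn(u^2+1)/N}\le e^{u/8}.$$
Also $\mathbb E\|Y\|^2=n$, and
$$\operatorname{Var}\|Y\|^2=2n(n-1)\,\mathbb E\langle\zeta_1,\zeta_2\rangle^2\le Cn^2/N.$$

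Call a value $y$ of $Y$ *good* if $\Phi(y)\le e^{u/4}$ and $3n/4\le\|y\|^2\le5n/4$. By the inequalities of Markov and Chebyshev, $Y$ is good with probability at least $1/2$. For each good $y$,
$$\mathbb P\big(\langle Y,y\rangle\ge n/2\big)\le e^{-un/2}\Phi(y)^n\le e^{-un/4}.$$
We can thus select, one at a time, at least $\frac12e^{un/4}\ge e^{cN}$ good vectors with pairwise inner products below $n/2$. Their squared distances lie between $n/2$ and $5n$.

By (B.1), the functions $c_1\lambda^{-s}y/n$ belong to $\mathcal B$ for a small constant $c_1$. Their pairwise distances have order $\lambda^{-s}n^{-1/2}\asymp N^{-1/2-s/d}\sqrt{\log N}$. ∎

## Appendix D. Proof of Theorem 3.6

Normalize the measure of $\Omega$ to one. It suffices to treat large $M$. Put $N=(M\log M)^{d/(2d+2s)}$. The claimed rate is
$$N/M=N^{-s/d}\sqrt{\log M/M}. \tag{D.1}$$

**Part (i): The lower bound.** The squared distances in Proposition 3.5 are $\asymp N/M$. The Kullback–Leibler divergence between the models for $f$ and $f'$ is $M\|f-f'\|^2/2$. Multiply the packing by a small constant, so that all divergences are at most $1/16$ of the logarithm of its size. Fano's inequality [22, Chapter 2] then gives risk at least $cN/M$.

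**Part (ii): Reduction to an offset complexity.** Write $\langle u,v\rangle_M=M^{-1}\sum_iu_iv_i$, identifying functions with their sampled values. For $a>0$, put
$$\mathcal O(a)=\mathbb E\sup_{h\in2\mathcal B}\big(\langle\gamma,h\rangle_M-a\|h\|_M^2\big).$$
For a least-squares minimizer $\tilde f$, the error $h=\tilde f-f$ satisfies $\|h\|_M^2\le4\langle\gamma,h\rangle_M-\|h\|_M^2$. Hence $\mathbb E\|h\|_M^2\le4\mathcal O(1/4)$.

Symmetrization with an independent sample and random signs $\epsilon_i$ gives
$$\mathbb E\sup_{h\in2\mathcal B}\big(\|h\|^2-2\|h\|_M^2\big)\le\mathbb E\sup_{h\in2\mathcal B}\frac1M\sum_i\big(3\epsilon_ih(x_i)^2-h(x_i)^2\big).$$
The class $2\mathcal B$ is uniformly bounded. The contraction inequality, which remains valid with an additive term independent of the signs [10], replaces $3\epsilon_ih(x_i)^2$ by $C\epsilon_ih(x_i)$. Jensen's inequality then replaces the signs by Gaussians at a constant cost. Thus
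$$\mathbb E\|\tilde f-f\|^2\le C\,\mathcal O(a)$$
for some constant $a>0$.

**Part (iii): Bounding the offset complexity.** Take a uniform $1/M$-net of $\{g_\theta\}$ of size at most $M^C$. Let $W$ be the space in Lemma 2.2(4), and let $z_j$ be the remainders of the net elements. Every $h\in2\mathcal B$ lies within uniform distance $2/M$ of $W+2\operatorname{conv}\{\pm z_j\}$.

Let $P$ project $\mathbb R^M$ orthogonally onto the sampled space $W$. Splitting $\gamma=P\gamma+(\gamma-P\gamma)$ gives
$$\langle\gamma,h\rangle_M-a\|h\|_M^2\le\frac{\|P\gamma\|_M^2}{4a}+2\max_j|\langle\gamma-P\gamma,z_j\rangle_M|+\frac2M\|\gamma\|_M.$$
The first and last terms have expectation at most $CN/M$. Conditionally on the design, the middle term has expectation at most $C\sqrt{\log M/M}\,\max_j\|z_j\|_M$.

Bernstein's inequality and a union bound give
$$\mathbb E\max_j\|z_j\|_M^2\le CN^{-2s/d}+CN^{-2\beta/d}\frac{\log M}M\le CN^{-2s/d},$$
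since $N^{m/d}\le N\le CM/\log M$. By (D.1), $\mathcal O(a)\le CN/M$.

Finally, a minimizer exists because $\mathcal B$ is compact in $C(\Omega)$. The sampled image of $\mathcal K$ in $\mathbb R^M$ is the convex hull of the image of the compact set $\{\pm g_\theta\}\cup\{0\}$. By Carathéodory's theorem, some element of $\mathcal B\cap\Sigma_{M+1,1}$ has the same sampled values as the minimizer. ∎
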